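# The Multilinear Rank of Sparse Gamma-Process Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse tensor process of Tillinghast and Zhe draws the entries of a $K$-mode tensor from a Poisson process whose mean measure is a product of Gamma processes with parameter $\alpha$. This mean measure has rank one. We ask what rank the sample has, when unsampled entries are zero and sampled entries take arbitrary nonzero values in an arbitrary field. As $\alpha\to\infty$, the number of active nodes of a mode exceeds the rank of that mode by $\alpha+O_P(\sqrt{\alpha\log\alpha})$ if $K=2$, by an asymptotically Poisson$(1/2)$ amount if $K=3$, and with high probability by zero if $K\ge4$. For $K=2$, the rank is asymptotically normal, and the choice of values changes it by only $O_P(\sqrt\alpha)$. If $K=2$, the values are generic and the mean measure is multiplied by $t\ge1$, the limit law passes from the normal law to that of the smallest eigenvalue of a $2\times2$ GUE matrix as $\log t/\log(\alpha t)$ goes from $0$ to $1$.

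## 1 Sparse Tensor Models

### 1.1 Gamma Processes and Sampled Tensors

Let $\lambda_\alpha$ be Lebesgue measure on $[0,\alpha]$. A Gamma process $\Gamma\mathrm P(\lambda_\alpha)$ is a discrete random measure. Its atoms have uniform locations, and their weights form a Poisson point process (PPP) with mean measure $\alpha w^{-1}e^{-w}dw$. We study the model

$$W_k\sim\Gamma\mathrm P(\lambda_\alpha)\ \text{ independently }(1\le k\le K),\qquad T\sim\mathrm{PPP}(t\,W_1\times\cdots\times W_K).\tag{1}$$

The case $t=1$ is the sparse tensor process of Tillinghast and Zhe (2021), which extends the graphs of Caron and Fox (2017). We take $t=1$ unless stated otherwise.

The atoms of $W_k$ are the *nodes* of mode $k$, and $S_k$ is their total weight. The points of $T$, counted with multiplicity, are the *draws*. The *degree* of a node is the number of draws containing it, and $M_k$ is the number of *active* nodes of mode $k$, those of positive degree. Given the other modes, a node of weight $w$ has Poisson$(bw)$ degree, where $b=t\prod_{j\ne k}S_j$. We often use the identities

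$$\int_0^\infty(1-e^{-bw})\frac{e^{-w}}w\,dw=\log(1+b),\qquad\int_0^\infty\frac{(bw)^de^{-bw}}{d!}\,\frac{e^{-w}}w\,dw=\frac1d\Big(\frac b{1+b}\Big)^d.\tag{2}$$

In particular, $M_k$ is about $(K-1)\alpha\log\alpha$.

### 1.2 Rank

Tillinghast and Zhe prove that the sample occupies a vanishing fraction of the $M_1\times\cdots\times M_K$ array. Since the model is meant for tensor decomposition, it is natural to ask how many of these dimensions the sample really spans.

A *filling* is an array of this size, over any field, that is nonzero exactly at the sampled entries. The field and the values may depend on the sample. The counts and the 0/1 mask are examples. Let $r_k$ be the rank of the mode-$k$ unfolding, so that $(r_1,\dots,r_K)$ is the multilinear (Tucker) rank.

For $K=2$ we call the nodes rows and columns, and let $\nu$ be the size of a maximum matching of the sampled bipartite graph. Every filling has rank at most $\nu$. Equality holds almost surely for real values with a joint density (Edmonds, 1967). Let $\nu_0$ be the smallest rank of any filling over any field.

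Write $U_k(\epsilon)$ for the number of atoms of $W_k$ heavier than $\epsilon$, and $\gamma$ for Euler's constant. We write $X=O_*(a)$ if, for every $p<\infty$, $\|X\|_p\le C_pa$ for all sufficiently large $\alpha$.

**Theorem 1.1.** *Let $K=2$ and $t=1$. Then $\nu-\nu_0=O_*(\sqrt\alpha)$, and*
$$\nu=U_1(\alpha^{-1/2})+U_2(\alpha^{-1/2})+(2\gamma-1)\alpha+O_*(\sqrt\alpha).$$

**Corollary 1.1.1.** *Let $K=2$ and $t=1$. For any choice of fillings, with rank $r$, and for $k=1,2$, each of*
$$\frac{r-\alpha\log\alpha+\alpha}{\sqrt{\alpha\log\alpha}}\qquad\text{and}\qquad\frac{M_k-r-\alpha}{\sqrt{\alpha\log\alpha}}$$
*converges in law to $\mathcal N(0,1)$ as $\alpha\to\infty$.*

The normal limit is lost as soon as $t$ is a positive power of $\alpha$. Let $Z,Z'$ be standard normal and let $\chi_3$ have the chi law with three degrees of freedom, all independent. Then $\lambda_{\min}=(Z'-\chi_3)/\sqrt2$ has the law of the smallest eigenvalue of a $2\times2$ GUE matrix with unit diagonal variance.

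**Theorem 1.2.** *Let $K=2$. Let $\alpha\ge1$ and $t\ge1$ vary so that $L=\log(\alpha t)\to\infty$ and $(\log t)/L\to\tau\in[0,1]$. Then the generic rank satisfies*
$$\frac{\nu-\alpha L+\alpha}{\sqrt{\alpha L}}\ \xrightarrow{\ d\ }\ \sqrt{1-\tau}\,Z+\sqrt\tau\,\lambda_{\min}.$$

In applications one normalizes the Gamma processes to Dirichlet processes and fixes the number of draws.

**Corollary 1.2.1.** *Take $n$ independent draws from a product of two independent Dirichlet processes of strength $\alpha\ge1$ with diffuse base measures. Suppose $n\to\infty$ and $n\ge2\alpha^2$. Then Theorem 1.2 holds with $t=n/\alpha^2$.*

For example, take two independent uniform permutations of $n$ points, which is the case $\alpha=1$. The largest set of points lying in distinct cycles of both has size $\log n+\lambda_n\sqrt{\log n}$, where $\lambda_n\to\lambda_{\min}$ in law.

**Theorem 1.3.** *Fix $K\ge3$, let $t=1$ and let $\alpha\to\infty$. With probability tending to one, all fillings have the same multilinear rank. If $K=3$, the deficiencies $M_k-r_k$, $k=1,2,3$, converge in law to independent Poisson$(1/2)$ variables. If $K\ge4$, they all vanish with probability tending to one.*

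So a three-mode sample has full multilinear rank with limiting probability $e^{-3/2}$.

**Corollary 1.3.1.** *Let the mean measure be $\sum_{j=1}^RW_{1,j}\times\cdots\times W_{K,j}$, with $R$ fixed and all the Gamma processes independent. For any choice of fillings, as $\alpha\to\infty$, the deficiency $M_k-r_k$ is $R\alpha+O_P(\sqrt{\alpha\log\alpha})$ if $K=2$. It converges in law to Poisson$(R/2)$ if $K=3$, and to zero if $K\ge4$.*

### 1.3 Related Work

Earlier analyses of these models concern counts of nodes, entries and small subgraphs (Wang et al., 2022; Caron et al., 2023). I know of no previous result on their rank.

For other sparse random matrices, rank formulas were found by Bordenave et al. (2011), Coja-Oghlan et al. (2020) and van der Hofstad et al. (2025). The last two allow any field, with values chosen independently of the graph. All three assume bounded mean degree and have error $o(\text{number of nodes})$. Here the mean degree diverges, and an error of that size would hide the whole deficiency. Glasgow et al. (2024) prove a central limit theorem for the rank and matching number of sparse Erdős–Rényi graphs.

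Our proof of Theorem 1.1 uses leaf removal (Karp and Sipser, 1981), with a forced deletion whenever no leaf is available, as in the approximate triangulation of Richardson and Urbanke (2001). Its first stage is a Poisson exploration in the manner of Darling and Norris (2005). By (2), about $\alpha/d$ nodes have degree $d$. This keeps leaf removal critical over many scales, as Luby's (2002) soliton distribution does. We therefore peel half of the scales from each side and bound the forced deletions directly.

A Markov chain for Ewens derangements, related to the one in Lemma 2.6, was studied by da Silva et al. (2022). The link between Brownian optimization and GUE is due to Baryshnikov (2001) and Gravner et al. (2001).

## 2 Proofs

We begin with three known lemmas, and then prove three more that we need. Constants $c,C>0$ may change from line to line.

**Lemma 2.1 (Poisson Calculus (Last and Penrose, 2017)).** *Let $\Pi$ be a PPP with mean measure $\mu$. Independent marking gives a PPP, and restrictions to disjoint sets are independent. For nonnegative $f$ and $g$,*
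$$\mathbb E\,e^{\sum_{x\in\Pi}f(x)}=e^{\int(e^f-1)d\mu},\qquad\mathbb E\sum_{x\in\Pi}g(x,\Pi\setminus x)=\int\mathbb E\,g(x,\Pi)\,\mu(dx).$$

The Ewens law gives a permutation probability proportional to $\alpha^{\#\text{cycles}}$.

**Lemma 2.2 (Ewens Sampling (Arratia et al., 2003; Pitman, 2006)).**

1. *The total weight of a Gamma process is Gamma$(\alpha)$, and is independent of the normalized weights. If atoms are deleted in size-biased order and $b_i$ is the weight left after $i$ deletions, then the ratios $b_{i+1}/b_i$ are i.i.d. Beta$(\alpha,1)$, independent of $b_0$.*
2. *A sample of size $n$ from the normalized weights is partitioned like the cycles of an Ewens permutation. Independent Poisson$(\alpha z^d/d)$ variables $C_d$, conditioned on $\sum dC_d=n$, are distributed as its cycle counts.*
3. *The cycle lengths are distributed as the spacings between ones in $\xi_1\cdots\xi_n1$, where the $\xi_i$ are independent Bernoulli$(\alpha/(\alpha+i-1))$.*

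**Lemma 2.3 (Martingale Inequality (Burkholder, 1973)).** *If $Z_i$ is a martingale with $Z_0=0$ and $p\ge2$, then $\|\max_i|Z_i|\|_p\le C_p\|(\sum_i(Z_{i+1}-Z_i)^2)^{1/2}\|_p\le C_p(\sum_i\|Z_{i+1}-Z_i\|_p^2)^{1/2}$.*

Put $\phi_1(u)=1-e^{-u}$ and $\phi_2(u)=1-(1+u)e^{-u}$.

**Lemma 2.4 (Heavy Atoms).** *Let $\epsilon\in\{\alpha^{-1/2},\alpha^{-1}\}$ and $j\in\{1,2\}$. Let $b>0$ be independent of $W_k$, with $b\epsilon=1+O_*(\alpha^{-1/2})$ and $1/(b\epsilon)=O_*(1)$. Mark each atom of weight $w$ independently with probability $\phi_j(bw)$. Then the number of marked atoms is*
$$U_k(\epsilon)+(\gamma-j+1)\alpha+O_*(\sqrt\alpha).$$

*Proof.* Given $b$, the number of marked atoms minus $U_k(\epsilon)$ is a difference of two Poisson variables. They count the marked light atoms and the unmarked heavy atoms. Since $\phi_j(u)\le u$ and $1-\phi_j(u)\le2e^{-u/2}$, their means are at most $\alpha b\epsilon$ and $4\alpha/(b\epsilon)$. So the difference is within $O_*(\sqrt\alpha)$ of its conditional mean.

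By (2), the conditional mean number of marked atoms is $\alpha\log(1/\epsilon)-(j-1)\alpha+O_*(\sqrt\alpha)$. Also $\mathbb EU_k(\epsilon)=\alpha(\log(1/\epsilon)-\gamma+O(\epsilon))$. ∎

Let $\mathcal E_j$ be the Ewens law on $j\ge2$ points conditioned to have no fixed point. Let $p_j$ be the probability under $\mathcal E_j$ that a given point lies in a 2-cycle. If it does, the points outside that cycle have law $\mathcal E_{j-2}$. If it does not, removing the point from its cycle leaves law $\mathcal E_{j-1}$. Both facts follow by comparing weights.

**Lemma 2.5 (Two-Cycles).** *For $i\ge j\ge2$ we have $p_j\ge p_i-11/j$.*

*Proof.* The total weight $D_j$ of permutations without fixed points satisfies $D_j=(j-1)(D_{j-1}+\alpha D_{j-2})$. Hence $q_j=1-p_j=(j-1)D_{j-1}/D_j$ satisfies $q_{j+1}=(j-1)/(j-1+\alpha q_j)$. Applying this twice gives
$$q_{j+2}=g\Big(\frac j\alpha+\frac j{j-1}q_j\Big),\qquad g(u)=\frac u{1+u}.$$
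Define $\theta_j\in(0,1)$ by $\theta_j^2/(1-\theta_j)=j/\alpha$, or equivalently $\theta_j=g(j/\alpha+\theta_j)$. The sequence $\theta_j$ is increasing, so it suffices to prove
$$-8/j\le q_j-\theta_j\le3/j.$$
This is clear for $j=2,3$. Assume it for $j$, and write $\theta=\theta_j$, $\theta'=\theta_{j+2}$ and $x=\frac j{j-1}q_j-\theta$. Then $-8/j\le x\le(3+\theta)/(j-1)$.

If $x\ge0$, then $q_{j+2}-\theta=(1-\theta)g((1-\theta)x)\le g(3/(j-1))=3/(j+2)$. If $x<0$, then $q_{j+2}\le\theta$. This proves the upper bound.

If $x<0$, we also have $q_{j+2}-\theta\ge(1-\theta)x$. So in both cases $q_{j+2}\ge\theta-8(1-\theta)/j$. The definition of $\theta_j$ gives $\theta\ge\frac j{j+2}\theta'$, so $\theta\ge\theta'/2$ and $\theta'-\theta\le2\theta'/j$. Therefore $\theta'-q_{j+2}\le(8-2\theta')/j$. This is at most $8/(j+2)$ when $\theta'\ge8/(j+2)$. Otherwise the lower bound follows from $q_{j+2}\ge0$. ∎

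Now take $n$ draws whose rows are the cycles of $\sigma_1\sim\mathcal E_n$, and whose columns are the cycles of an independent Ewens permutation $\sigma_2$. Call a draw a *leaf* if it is the only remaining draw of its column. Delete the rows one at a time. If there is a leaf, take the one with the smallest label as a *pivot* and delete its row. Otherwise record a *failure* and delete the row of the smallest remaining draw.

**Lemma 2.6 (Peeling Rows).** *For $\alpha\ge1$ and $n\ge2$, the number $I$ of failures satisfies $\|I\|_p\le C_p(n/\alpha+\log 2n)$ for every $p\ge 2$.*

*Proof.* Delete each row draw by draw, starting at the selected draw and following $\sigma_1$. Reveal only the deleted draws, the times at which rows end, and the current set of leaves.

Suppose a row is partly deleted and $u$ draws remain, of which $\ell$ are leaves and $j=u-\ell$ are not. By induction using the removal property of $\mathcal E$, two independent objects remain hidden. The permutation induced by $\sigma_2$ on the non-leaves has law $\mathcal E_j$. The permutation $\sigma_1$, with the deleted part of the current row contracted to one point, has law $\mathcal E_{u+1}$. So the next draw is uniform among the $u$ remaining ones, and independently it ends the row with probability $p_{u+1}$. If it is not a leaf, its deletion creates a leaf with probability $p_j$.

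A *round* consists of this deletion and, if the row ends, the deletion of the first draw of the next row. We only need rounds with $u\ge3$, since no new row starts later. Let $Y=\ell/u$, use primes for values after the round, and let $F$ indicate a failure in the round. Put $\Delta=Y'-Y-F/u'$, so that $|\Delta|\le C/u$.

The first deletion changes $Y$ on average by $jp_j/(u(u-1))$. The second, if it occurs, changes $Y$ by at least $F/(u-2)-j/((u-1)(u-2))$. By Lemma 2.5,
$$\mathbb E[\Delta\mid\text{past}]\ge\frac j{u-1}\Big(\frac{p_j}u-\frac{p_{u+1}}{u-2}\Big)\ge-\frac C{u^2},$$
where the middle expression is zero if $j=0$.

Condition on the initial number $\ell_0$ of leaves, and put $y=(\ell_0+1)/n$. The first round starts with $Y\ge y-2/n$. Let $H_\rho$ be the maximum modulus of the martingale part of $\sum\Delta$, over the rounds that end with $u'\ge\rho$. Lemma 2.3 gives $\|H_\rho\|_p\le C_p\rho^{-1/2}$ for every $p$.

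A round with a failure ends with at most one leaf. At the end of such a round with $u'\ge\rho$, we therefore have $\sum F/u'\le C/\rho+H_\rho-y$. So the number of failures with $u'\in[\rho,2\rho)$ is at most $C+2\rho(H_\rho-y)^+$. Using $(H-y)^+\le\min(H,H^3/y^2)$ and summing over dyadic $\rho\le n$, we bound the conditional $L^p$ norm of $I$ by
$$C\log2n+C_p\sum_\rho\min(\rho^{1/2},\rho^{-1/2}y^{-2})\le C\log2n+C_p/y.$$

By Lemma 2.2(3), $\ell_0$ dominates the sum of $\xi_{2i-1}\xi_{2i}$ over $2i\le\min(n,\alpha)$. These terms are independent with means at least $1/4$. Chernoff's bound gives $\|1/y\|_p\le C_pn/\min(n,\alpha)$, which finishes the proof. ∎

### 2.1 Proof of Theorem 1.1 and Corollary 1.1.1

We build a triangular submatrix and a vertex cover of nearly the same size. Steps 1 and 2 delete columns until their remaining weight is about $\sqrt\alpha$. Step 3 deletes rows from what is left, and Step 4 does the counting.

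**Step 1.** Condition on the column weights. The rows, marked by their draws, form a PPP. We delete columns one at a time, and $b_i$ denotes the weight left after $i$ steps. A row is *open* if it has at least two draws in the remaining columns, and *ready* if it has exactly one. Let $R_i$ be the number of ready rows.

If $R_i\ge1$, take the remaining draw of the heaviest ready row as a pivot and delete its column. If $R_i=0$, record a failure and delete a size-biased remaining column.

Reveal only the deleted columns, the weights of the rows that are not open, and which of these rows are ready. Given this history:

- (a) the remaining draws of the ready rows are independent size-biased choices among the remaining columns;
- (b) independently, the open rows with their remaining draws form a PPP with the original intensity restricted to open rows.

This follows by induction from Lemma 2.1. When a column is deleted, the open rows split into independent Poisson processes according to their new status. The single remaining draw of a row that becomes or stays ready is size-biased among the other columns.

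By (a), the columns are deleted in size-biased order, regardless of what has been revealed about the rows. The law of the next information about the rows depends on the columns only through $b_i$ and $b_{i+1}$. It is therefore unchanged by conditioning on the entire deletion order.

Under that conditioning, the rows that cease to be open at different steps form independent Poisson processes. Thus each row of weight $w$ is open at time $i$ independently with probability $\phi_2(b_iw)$. Moreover $R_0\sim\mathrm{Poisson}(\alpha b_0/(1+b_0))$, and
$$R_{i+1}=\mathrm{Bin}\Big((R_i-1)^+,\frac{b_{i+1}}{b_i}\Big)+\mathrm{Poisson}\Big(\frac{\alpha b_{i+1}}{1+b_{i+1}}-\frac{\alpha b_{i+1}}{1+b_i}\Big),\tag{3}$$
with independent terms. The Poisson mean is $\alpha\int wb_{i+1}e^{-wb_{i+1}}(1-e^{-w(b_i-b_{i+1})})w^{-1}e^{-w}dw$. By induction, $R_i$ is stochastically dominated by a Poisson$(\alpha b_i/(1+b_i))$ variable, so $R_i=O_*(\alpha)$.

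Let step $i+1$ take an independent exponential time of rate $b_i$. Then each column of weight $v$ is deleted at an independent exponential time of rate $v$. We stop at time $\sqrt\alpha-1$. Let $m$ be the number of deleted columns, $I_1$ the number of failures, $b=b_m$, and $Q$ the number of open rows.

By (2), $m$ is Poisson with mean $\frac12\alpha\log\alpha$. The surviving weights, multiplied by $\sqrt\alpha$, are again those of a Gamma process with parameter $\alpha$. In particular $\sqrt\alpha\,b\sim\mathrm{Gamma}(\alpha)$. Applying Lemma 2.4 to the columns and to the rows gives
$$m=U_2(\alpha^{-1/2})+\gamma\alpha+O_*(\sqrt\alpha),\qquad Q=U_1(\alpha^{-1/2})+(\gamma-1)\alpha+O_*(\sqrt\alpha).\tag{4}$$

**Step 2.** We show that $I_1$ and $R_m$ are $O_*(\sqrt\alpha)$. Put $m^*=\lceil\frac12\alpha\log\alpha+\alpha\rceil$ and $a_i=\alpha e^{-i/\alpha}$, so that $a_{m^*}$ has order $\sqrt\alpha$. All estimates below are uniform in $i\le m^*$.

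Since $\mathbb E(b_{i+1}/b_i)^q=\alpha/(\alpha+q)$ for $q>-\alpha$, we have $b_i=O_*(a_i)$ and $1/b_i=O_*(1/a_i)$. Define
$$X_i=\frac{R_i}{b_i}+\frac{\alpha-1}{b_i}-\frac\alpha{1+b_i},\qquad\text{so that}\qquad-\frac1{b_i}\le X_i-\frac{R_i}{b_i}\le\frac\alpha{b_i^2}.\tag{5}$$
From (3) and $\mathbb E(b_i/b_{i+1})=\alpha/(\alpha-1)$ we obtain the exact identity
$$\mathbb E[X_{i+1}-X_i\mid b_0,R_0,\dots,b_i,R_i]=\frac{\mathbb 1\{R_i=0\}}{b_i}.$$
Hence $X_i=1+\Lambda_i+Z_i$, where $\Lambda_i=\sum_{j<i}\mathbb 1\{R_j=0\}/b_j$ and $Z_i$ is a martingale. Its initial value is $Z_0=X_0-1=O_*(\alpha^{-1/2})$.

Let $\eta=1-b_{i+1}/b_i=O_*(1/\alpha)$. Then $b_{i+1}(Z_{i+1}-Z_i)$ is the sum of $\alpha\eta-1$ and the two centered variables in (3). The binomial variable loses at most $R_i\eta$ rows on average, and the Poisson mean is at most $\alpha\eta$. All three terms are therefore $O_*(1)$. Since $\sum_{j<i}a_j^{-2}\le C\alpha/a_i^2$, Lemma 2.3 gives
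$$Z_i^*:=\max_{j\le i}|Z_j|=O_*(\sqrt\alpha/a_i).$$

If $R_j=0$, then (5) gives $\Lambda_{j+1}\le1/b_j+\alpha/b_j^2+Z_j^*-1$. Taking the last such $j<i$, we get
$$\Lambda_i\le(V_i-1)^+\le V_i^2,\qquad V_i=\frac1{b_i}+\frac\alpha{b_i^2}+Z_i^*=O_*(\sqrt\alpha/a_i).$$
Cut the first $m^*$ steps into consecutive blocks of length $\lfloor\alpha\rfloor$, the last possibly shorter. A block $[i,i')$ contains at most $b_i\Lambda_{i'}=O_*(\alpha/a_i)$ failures. These bounds grow geometrically, so their sum is $O_*(\sqrt\alpha)$.

On the event $m\le m^*$, this bounds $I_1$, and (5) gives
$$R_m\le1+b(1+\Lambda_{m^*}+Z^*_{m^*})=O_*(\sqrt\alpha).$$
The event $m>m^*$ has probability at most $e^{-c\alpha/\log\alpha}$. It contributes negligibly by Cauchy–Schwarz, since $I_1\le m$ and $R_m\le M_1$.

**Step 3.** Consider the $Q$ open rows and their $n$ draws in the surviving columns, labelled at random. By (b) and (2), given $b$, the numbers of these rows of each degree $d\ge2$ are independent Poisson$(\alpha z^d/d)$, with $z=b/(1+b)$. Their draws are independent samples from the normalized surviving weights, which are independent of $b$.

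By Lemma 2.2, given $n$, this is exactly the setting of Lemma 2.6. Also $n$ is stochastically dominated by a Poisson$(Sb)$ variable, with $S\sim\mathrm{Gamma}(\alpha)$ independent of $b$. Thus $n=O_*(\alpha^{3/2})$. Peeling these rows produces $Q-I_2$ pivots, where $I_2=O_*(\sqrt\alpha)$.

**Step 4.** A pivot row of Step 1 has no entry in a column deleted later or in a surviving column. A pivot column of Step 3 has no entry in an open row deleted later. So the pivot rows and columns form a block triangular submatrix with triangular diagonal blocks. Its determinant is, up to sign, the product of the pivot entries, which is nonzero in every filling.

On the other hand, the deleted columns together with the open and ready rows cover every entry. Therefore
$$m+Q-I_1-I_2\le\nu_0\le\nu\le m+Q+R_m.$$
Together with (4), this proves the theorem. ∎

**Proof of Corollary 1.1.1.** The variables $U_k(\alpha^{-1/2})$ are independent and Poisson, with mean $\frac12\alpha\log\alpha-\gamma\alpha+O(\sqrt\alpha)$. This gives the first limit.

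Lemma 2.4 with $b=S_2$ gives $M_1=U_1(\alpha^{-1})+\gamma\alpha+O_*(\sqrt\alpha)$. Hence
$$M_1-r=\big[U_1(\alpha^{-1})-U_1(\alpha^{-1/2})\big]-U_2(\alpha^{-1/2})+(1-\gamma)\alpha+O_*(\sqrt\alpha).$$
The bracket is Poisson with mean $\frac12\alpha\log\alpha+O(\sqrt\alpha)$ and is independent of $U_2$. This gives the second limit for $k=1$, and $k=2$ is symmetric. ∎

### 2.2 Proof of Theorem 1.2 and Corollary 1.2.1

The idea is to reduce to $t=1$ by deleting heavy rows and heavy columns, and then to optimize how the deletions are shared between the two modes. Put $\beta=\alpha+\log(1+L)$, which tends to infinity.

**Step 1.** We claim that, with probability tending to one, the following holds. If a set of rows of total weight $A$ and a set of columns of total weight $B$ have no draw between them, then
$$tAB\le700\beta.\tag{6}$$
Inactive nodes may belong to these sets.

Since $\mathbb Ee^{S_k/2}=2^\alpha$, we may assume $S_1,S_2\le4\beta$. A violation of (6) then has $A,B\in[1/t,4\beta]$. Let $s\in[1/(2t),4\beta]$ be a power of two, and put $\epsilon=s/(8\beta)$. There are $O(e^\beta)$ such $s$.

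In either mode, let $X=\sum_{w\le\epsilon}w$ and $Y=\sum_{w>\epsilon}e^{-w/\epsilon}$. Lemma 2.1 gives $\mathbb Ee^{X/\epsilon}\le e^{2\alpha}$ and $\mathbb Ee^Y\le e^\alpha$. So, outside an event of probability $O(e^{-\beta})$, we have $X\le s/2$ and $Y\le3\beta$ for every $s$ and both modes.

The number of sets of atoms heavier than $\epsilon$ with total weight at most $2s$ is then at most
$$e^{2s/\epsilon}\prod_{w>\epsilon}(1+e^{-w/\epsilon})\le e^{19\beta}.$$
Every set with weight in $[s,2s]$ contains one of these sets with weight at least $s/2$. A violation of (6) thus yields a pair of such subsets with no draw between them, although their expected number of draws exceeds $700\beta/16>43\beta$. By a union bound, this has probability $O(e^{2\beta}e^{38\beta}e^{-43\beta})\to0$.

**Step 2.** Give each node of weight $w$ an independent exponential clock of rate $w$. Say that it is *killed by level $x$* if its clock is at most $e^x-1$. By (2) and Lemma 2.1, the numbers $N_1(x)$ and $N_2(x)$ of killed rows and columns are independent Poisson processes of rate $\alpha$.

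Let $\mathcal X$ be an equally spaced grid in $[0,\log t]$ that contains both endpoints, has mesh at most one, and has at most $2+\log t$ points. For $x\in\mathcal X$ put $y=\log t-x$. Let $G_x$ be the graph left after killing rows up to level $x$ and columns up to level $y$. Set
$$f(x)=N_1(x)+N_2(y)+\nu(G_x).$$
Deleting a node lowers the matching number by at most one, so $f(x)\ge\nu$.

For the converse, König's theorem gives a vertex cover of size $\nu$. Let $A$ and $B$ be the weights of the rows and columns outside it. Its surviving nodes cover $G_x$, so $f(x)-\nu$ is at most the number of killed nodes outside the cover. Given the graph and its weights, this number has mean at most
$$(e^x-1)A+(e^y-1)B.$$
Choose the grid point $x$ nearest to $x_0=\frac12\log(tB/A)$. If $x_0\in[0,\log t]$, each term is at most $e\sqrt{tAB}$. Otherwise one term vanishes and the other is at most $\sqrt{tAB}$. By (6) and Markov's inequality,
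$$\nu=\min_{x\in\mathcal X}f(x)-O_P(\sqrt\beta).\tag{7}$$

**Step 3.** Multiply the surviving row weights by $e^x$ and the surviving column weights by $e^y$. This gives two independent Gamma processes with parameter $\alpha$. Since $e^{x+y}=t$, the graph $G_x$ has exactly the law (1) with $t=1$.

Put $h=\frac12\log\alpha$. A surviving node of rescaled weight $w$ is killed within $h$ further levels with probability $\phi_1((\sqrt\alpha-1)w)$. Theorem 1.1 and Lemma 2.4 therefore give
$$\nu(G_x)=N_1(x+h)-N_1(x)+N_2(y+h)-N_2(y)-\alpha+E_x,\qquad\|E_x\|_4\le C\sqrt\alpha.$$
This holds for all $\alpha\ge1$, because for bounded $\alpha$ every term has bounded moments. Hence $\|\max_{x\in\mathcal X}|E_x|\|_4\le C\sqrt\alpha\,(2+\log t)^{1/4}$. Combining with (7),
$$\nu=\min_{x\in\mathcal X}\big[N_1(x+h)+N_2(L-x-h)\big]-\alpha+o_P(\sqrt{\alpha L}).$$

The processes $(N_k(uL)-\alpha uL)/\sqrt{\alpha L}$, $u\in[0,1]$, converge to independent Brownian motions $B_k$. Also $h/L\to(1-\tau)/2$, and the mesh is $o(L)$. So the normalized rank converges in law to
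$$\min_{|u-1/2|\le\tau/2}\big[B_1(u)+B_2(1-u)\big]\ \overset d=\ \sqrt{1-\tau}\,Z+\sqrt\tau\min_{0\le u\le1}\big[B_1(u)+B_2(1-u)\big],$$
with $Z$ independent of the last minimum.

Write $B_2(1-u)=\tilde B(1)-\tilde B(u)$, and consider the independent Brownian motions $P_\pm=(\tilde B\pm B_1)/\sqrt2$. The last minimum equals
$$\frac{P_+(1)-\big(2\max_{[0,1]}P_--P_-(1)\big)}{\sqrt2}.$$
By Pitman's (1975) theorem, $2\max P_--P_-(1)$ has the law of $\chi_3$. So this minimum has the law of $\lambda_{\min}$. ∎

**Proof of Corollary 1.2.1.** Generate one i.i.d. sequence of draws from the normalized product measure. Model (1) keeps the first Poisson$(tS_1S_2)$ of them, and the logarithm of this number is $\log(t\alpha^2)+O_P(\alpha^{-1/2})$.

Let $L=\log(n/\alpha)$, $\delta=L^{1/4}/\sqrt\alpha$ and $t_\pm=n\alpha^{-2}e^{\pm\delta}$. Then $t_-\ge1$ eventually. Indeed, either $\log(n/\alpha^2)\ge L/2$, or $\log\alpha\ge L/2$ and $\delta$ is small.

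With probability tending to one, $n$ lies between the numbers of draws for $t_-$ and $t_+$. The matching number is monotone in the draws, and $\alpha\delta=o(\sqrt{\alpha L})$. Applying Theorem 1.2 at $t_-$ and $t_+$ gives the result. ∎

### 2.3 Proof of Theorem 1.3 and Corollary 1.3.1

Fix a mode $k$. A *fibre* is a tuple of nodes of the other modes, that is, a column of the unfolding. Let $\pi_f$ be the product of the normalized weights in the fibre $f$. Given the other modes, the numbers of nodes of degree $d$ are independent Poisson$(\alpha z^d/d)$, where $z=b/(1+b)$ and $b=\prod_{j\ne k}S_j$. Their draws choose fibres independently from $\pi$.

By elementary Poisson estimates, the following hold in every mode with probability tending to one, and we assume them:

- the total weight lies in $[\alpha/2,2\alpha]$, and no weight exceeds $2\log\alpha$;
- each interval $[2^{-i-1},2^{-i}]$ with $0\le i\le2K\log\alpha$ contains at least $c\alpha$ weights.

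In particular $\max_f\pi_f\le16\log^2\alpha/\alpha^2$. The law of large numbers also gives $\sum_f\pi_f^2=(1+o_P(1))\alpha^{1-K}$.

**Step 1.** Call a node of degree $d$ *bad* if each of its fibres contains a draw of another node of degree at most $d$. We show that, with probability tending to one, no node of degree $d\ge2$ is bad.

Let $\mathcal U_d$ be the set of fibres hit by nodes of degree at most $d$. By Lemma 2.1, the expected number of bad nodes of degree at least two is
$$\sum_{d\ge2}\frac{\alpha z^d}d\,\mathbb E\big[\pi(\mathcal U_d)^d\big].\tag{8}$$
The terms with $d>\alpha^K$ sum to $o(1)$, since $1-z\ge c\alpha^{1-K}$.

For the other terms, let $n_d$ be the total number of draws of nodes of degree at most $d$. Lemma 2.1 gives $\mathbb Ee^{n_d/d}\le e^{(e-1)\alpha}$. So, outside an event of probability $e^{-\alpha}$, the set $\mathcal U_d$ lies within the fibres hit by $n=\lfloor3\alpha d\rfloor$ independent draws. These exceptional events contribute $o(1)$ to (8).

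For $2\le d\le\sqrt\alpha$ we then have $\pi(\mathcal U_d)\le48d\log^2\alpha/\alpha$. These terms of (8) sum to $O(\alpha^{-1/2}\log^6\alpha)$.

For $\sqrt\alpha<d\le\alpha^K$, let $\mu$ be the total probability of the fibres with $\pi_f\le1/(4n)$. Let $u$ be the largest power of two not exceeding $\min(1,\alpha^2/(16n))$. Since $K\ge3$, we can take weights in $[1/2,1]$ in one other mode and weights in $[u/2,u]$ in a second. Every fibre through two such nodes has $\pi_f\le4u/\alpha^2\le1/(4n)$. Hence $\mu\ge cu\ge c\min(1,\alpha/d)$.

Now $n\mu\ge c\alpha$. Outside an event of probability $e^{-c\alpha}$, at most $2n\mu$ draws land in the fibres with $\pi_f\le1/(4n)$, and they cover probability at most $\mu/2$. Thus $\pi(\mathcal U_d)^d\le e^{-d\mu/2}\le e^{-c\sqrt\alpha}$. So (8) tends to zero.

**Step 2.** Consider a linear relation among the rows of the unfolding of any filling. A node of largest degree in the relation must be bad, since each of its entries has to be cancelled. By Step 1, every relation involves only nodes of degree one. Therefore, simultaneously for all fillings,
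$$M_k-r_k=\#\{\text{nodes of degree one}\}-\#\{\text{distinct fibres that they hit}\}.\tag{9}$$

Condition on all the weights and on the number $m=(1+o_P(1))\alpha$ of nodes of degree one. Their fibres are i.i.d. with law $\pi$. The expected number of pairs sharing a fibre is
$$\binom m2\sum_f\pi_f^2=\Big(\frac12+o_P(1)\Big)\alpha^{3-K}.$$
This proves the theorem for $K\ge4$.

For $K=3$, the expected number of triples sharing a fibre is at most $m^3\sum_f\pi_f^3\le m^3\max_f\pi_f\sum_f\pi_f^2\to0$. The Chen–Stein bound (Arratia et al., 1989) shows that the number of pairs is within $O(m^3(\sum\pi_f^2)^2+m^3\sum\pi_f^3)\to0$ of a Poisson variable in total variation. Hence the conditional law of (9), given all the weights, converges in probability to Poisson$(1/2)$.

**Step 3.** It remains to prove independence when $K=3$. Call a node *light* if its weight is at most $\epsilon=\alpha^{-7/4}$. The expected number of draws with two or more light nodes is at most $3\alpha(\alpha\epsilon)^2\to0$. Given $b\ge\alpha^2/4$, the expected number of degree-one nodes of mode $k$ that are not light is at most $\alpha e^{-\epsilon b}\to0$.

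So, with probability tending to one, (9) can be computed from the draws whose only light node is in mode $k$. These three collections of draws are independent given the weights. The three Poisson limits are therefore independent. ∎

**Proof of Corollary 1.3.1.** Independent Gamma processes with a diffuse base measure almost surely share no atom. The tensor is therefore a direct sum of $R$ independent samples from (1), and the deficiencies add. The result follows from Corollary 1.1.1 and Theorem 1.3. ∎
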